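\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tavg}{\tau_{\mathrm{avg}}}
\newcommand{\tenv}{\tau_{\mathrm{env}}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}

\title{Regularizing Influence Functions Beyond Local Monotonicity:\\ Global Guarantees and Optimal Attribution Without Retraining}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Influence functions attribute a prediction to training examples through the regularized inverse of a curvature matrix. Their accuracy, measured by the Linear Datamodeling Score (LDS), depends strongly on the regularization strength $\lambda$. Wang et al.\ (2025) gave a condition under which the Population Pearson LDS has a positive derivative at $\lambda$. We prove that the same condition has a global consequence: $\lambda$ strictly outperforms \emph{every} smaller value, although the LDS can have arbitrarily many local maxima below $\lambda$. When the condition fails, we obtain a sharp approximation factor. We also prove the global conclusion under a strictly weaker condition, and give a counterpart that excludes every larger value. We then study what can be guaranteed without retraining. Let $c^*$ be the best LDS over $\lambda$ and let $\kappa$ be the condition number. If the LDS is nonnegative for all $\lambda$, an explicit average over $\lambda$ attains LDS at least $(c^*)^2/(1+\sqrt{6\ln\kappa})$. For $c^*\ge(\ln\kappa)^{-1/2}$, this order is optimal among all rules that inspect the model only near its trained parameters. Under a spectral sign condition, we find the exact optimal approximation ratio for every spectrum. In contrast, any such rule that deterministically picks one $\lambda$ can have LDS at most $4\kappa^{-1/4}$ when $c^*=1$.
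\end{abstract}

\section{Introduction}

Data attribution asks how much each training example is responsible for a prediction. Many scalable methods build on influence functions~\citep{koh2017,grosse2023,park2023}, which invert a curvature matrix after adding $\lambda$ times the identity. The value of $\lambda$ matters a great deal. It is also expensive to tune, because the usual measure of quality, the LDS~\citep{park2023}, is computed from many retrained models.

\citet{wang2025} documented this difficulty and began a theory of how the LDS depends on $\lambda$. Their main theorem compares two cosines. One, which we call $\eta_\lambda$, measures alignment with the true effect of retraining. The other, their surrogate indicator $\xi_\lambda$, is computed from gradients alone. They proved that the LDS has a positive derivative wherever $\eta_\lambda>\xi_\lambda$, and proposed to choose $\lambda$ so that $\xi_\lambda$ averages $1/2$ over test examples.

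Two gaps separate that theorem from a guarantee for tuning. First, the sign of a derivative does not locate the maximum. Wang et al.\ bridge this gap with the empirical observation that the LDS curve is often unimodal. Second, the theorem gives no lower bound on the LDS of an attributor chosen without retraining. In this work, we address both gaps. Our contributions are the following.
\begin{itemize}[leftmargin=*]
\item We show that $\eta_\lambda>\xi_\lambda$ makes $\lambda$ strictly better than all smaller values, with no assumption on the shape of the curve. For any $\eta_\lambda>0$, it achieves the fraction $\min\{1,\eta_\lambda/\xi_\lambda\}$ of the best LDS on $[0,\lambda]$, and this fraction is sharp (Theorem~\ref{thm:main} and Proposition~\ref{prop:sharp}).
\item We weaken the hypothesis and add a condition that excludes all larger values. Together, the two conditions bracket every global maximizer.
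\item We construct two attributors that need no retraining and, under sign conditions, compete with the best $\lambda$ (Theorem~\ref{thm:upper}). We prove matching lower bounds, and show that choosing a single $\lambda$ is much worse in the worst case (Theorem~\ref{thm:lower}).
\end{itemize}

\section{Background}

We use the setting of \citet{wang2025}. The test example $z'$ is fixed and is omitted from subscripts.

\subsection{The Influence Function Attributor and Its Regularization}

\paragraph{Notation.} Let $S=\{z_1,\dots,z_n\}$ be the training set and $L(z,\theta)$ the cross-entropy loss at $\theta\in\R^p$. For $A\subseteq S$, let $\theta_A^*$ minimize the average loss $R_A$ on $A$, and let $\one_A\in\{0,1\}^n$ be the indicator vector. The output $f(z',\theta)$ is the log-odds of the correct label. Put $v:=\nabla_\theta f(z',\theta_S^*)$, and let $J\in\R^{n\times p}$ have rows $J_i:=\nabla_\theta L(z_i,\theta_S^*)^\top$. Optimality of $\theta_S^*$ gives $J^\top\one=0$. For $B\succeq0$ we write $\|x\|_B:=\sqrt{x^\top Bx}$. A dot denotes differentiation in $\lambda$.

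\paragraph{The attributor.} Let $F_S:=J^\top J/n$ be the empirical Fisher information matrix, and put $K:=JJ^\top/n$ and $u:=-Jv$. The influence function attributor with this matrix (IFFIM) has the score vector
\[
\tau_\lambda:=-J(F_S+\lambda I)^{-1}v=(K+\lambda I)^{-1}u\in\R^n .
\]
Decompose $u=\sum_{j=1}^d u_je_j$, where $u_j>0$ and the $e_j$ are unit eigenvectors of $K$ with distinct eigenvalues $0<\mu_1<\dots<\mu_d$. These are also eigenvalues of $F_S$. Put $\kappa:=\mu_d/\mu_1$. The formula $\tau_\lambda=\sum_j u_je_j/(\mu_j+\lambda)$ defines $\tau_0$ as well. The direction $\gamma_\lambda:=\tau_\lambda/\|\tau_\lambda\|$ extends continuously to $[0,\infty]$ by $\gamma_\infty:=u/\|u\|$. Its coordinates $\gamma_{\lambda,j}:=e_j^\top\gamma_\lambda$ are positive.

\subsection{Evaluation Metric}

Fix $1\le a<n$ and let $A$ be a uniformly random subset of $S$ of size $a$.

\begin{definition}[Population Pearson LDS~\citep{wang2025}]
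For a non-constant score vector $x\in\R^n$, let $c_p(x)$ be the Pearson correlation between $f(z',\theta_A^*)$ and $x^\top\one_A$.
\end{definition}

From now on, LDS means $c_p$. We write $c(\lambda):=c_p(\gamma_\lambda)$ and $c^*:=\max_{\lambda\in[0,\infty]}c(\lambda)$. Retraining enters through the vector $\alpha$ with entries $\alpha_i:=\E[f(z',\theta_A^*)\mid z_i\in A]-\E f(z',\theta_A^*)$. We assume $\alpha\ne0$ and $d\ge2$, since otherwise $c$ is constant or undefined. The next lemma is implicit in \citep[Appendix B.3]{wang2025}; see \citep{saunshi2023} for the analogous Fourier description under independent sampling.

\begin{lemma}[LDS as an Inner Product]\label{lem:inner}
There is a positive multiple $\beta$ of $\alpha$, with $\|\beta\|\le1$, such that $c_p(x)=\beta^\top x^\circ/\|x^\circ\|$ for every non-constant $x$. Here $x^\circ$ is the projection of $x$ onto $\one^\perp$. In particular, $c(\lambda)=\beta^\top\gamma_\lambda$.
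\end{lemma}

We write $\beta_j:=e_j^\top\beta=c_p(e_j)$ for the LDS of the $j$th spectral component.

\subsection{Related Work on Choosing the Regularization}

The closest result is Theorem~4.3 of \citet{wang2025}, restated below as Theorem~\ref{thm:old}. They also give an exact test for the sign of the derivative (their Proposition~B.2), which is local too. Later work has studied how $\lambda$ interacts with gradient projection. \citet{hu2026} bound the projection dimension needed at a given $\lambda$, and \citet{seth2026} study the extra regularization that projection introduces. \citet{vary2026} reduce the retraining needed to estimate the LDS. We know of no earlier result that compares the LDS at one $\lambda$ with the LDS at all other values for an arbitrary model.

Several of our ideas have precedents in other fields. The monotone error rule~\citep{tautenhahn1999} uses the Cauchy--Schwarz inequality to exclude a range of Tikhonov parameters, for norm error with a known noise level. \citet{bakushinskii1984} showed that rules without the noise level fail in the worst case, and our lower bounds are in that spirit. \citet{gastwirth1966} combined candidate statistics to maximize their worst-case efficiency. Our envelope attributor applies the normalized maximum likelihood construction of \citet{shtarkov1987}, together with its equalizer argument, to the distributions $(\gamma_{\lambda,j}^2)_j$.

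\section{A Global Analysis of the Regularization Term}\label{sec:global}

\subsection{Problem: Locating the Best $\lambda$ Without Unimodality}

With $g:=J^\top\alpha/n$, Wang et al.\ define
\[
t_{k,\lambda}:=v^\top(F_S+\lambda I)^{-k}F_Sv,\qquad
r_\lambda:=-v^\top(F_S+\lambda I)^{-1}g,\qquad
o_\lambda:=\alpha^\top(JJ^\top+n\lambda I)^{-1}\alpha .
\]
Let $M:=(K+\lambda I)^{-1}$. Then $nt_{k,\lambda}=u^\top M^ku$, $nr_\lambda=\alpha^\top Mu$ and $no_\lambda=\alpha^\top M\alpha$. The two sides of their condition are therefore
\begin{equation}\label{eq:etaxi}
\eta_\lambda:=\frac{r_\lambda}{\sqrt{o_\lambda t_{1,\lambda}}}=\frac{\beta^\top\tau_\lambda}{\|\beta\|_M\|u\|_M},
\qquad
\xi_\lambda:=\frac{t_{2,\lambda}}{\sqrt{t_{3,\lambda}t_{1,\lambda}}}=\frac{\|\tau_\lambda\|^2}{\|\tau_\lambda\|_M\|u\|_M}.
\end{equation}

\begin{theorem}[{\citet[Theorem 4.3]{wang2025}}]\label{thm:old}
If $\eta_\lambda>\xi_\lambda$, then $\dot c(\lambda)>0$.
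\end{theorem}

This leaves open whether a much smaller value could be far better than $\lambda$. It gives no information when $\eta_\lambda\le\xi_\lambda$, and it cannot show that $\lambda$ is too large.

\subsection{Analysis: Conditions for Global Dominance}

\paragraph{Left and right thresholds.} For $0<\lambda<\infty$, define
\begin{equation}\label{eq:b}
W_j^-:=\frac{\mu_d-\mu_j}{\mu_j+\lambda},\qquad
W_j^+:=\frac{\mu_j-\mu_1}{\mu_j+\lambda},\qquad
b_\lambda^\pm:=\Bigg(\frac{\sum_jW_j^\pm\beta_j^2}{\sum_jW_j^\pm\gamma_{\lambda,j}^2}\Bigg)^{1/2}.
\end{equation}
The denominators are positive because $d\ge2$. We can now state our main result.

\begin{theorem}[Global Dominance]\label{thm:main}
Let $0<\lambda<\infty$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Suppose $\eta_\lambda>0$. For every $\lambda'\in[0,\lambda)$, with $w:=\|\tau_\lambda\|/\|\tau_{\lambda'}\|\in(0,1)$,
\begin{equation}\label{eq:main}
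\big|c(\lambda')-w\,c(\lambda)\big|\le(1-w)\,\frac{\xi_\lambda}{\eta_\lambda}\,c(\lambda).
\end{equation}
Consequently,
\begin{equation}\label{eq:factor}
c(\lambda)\ge\min\Big\{1,\frac{\eta_\lambda}{\xi_\lambda}\Big\}\max_{0\le\lambda'\le\lambda}|c(\lambda')|.
\end{equation}
If $\eta_\lambda>\xi_\lambda$, then $c(\lambda)>|c(\lambda')|$ for all $\lambda'\in[0,\lambda)$, and
\[
\dot c(\lambda)\ge\Big(1-\frac{\xi_\lambda}{\eta_\lambda}\Big)\frac{t_{3,\lambda}}{t_{2,\lambda}}\,c(\lambda)>0 .
\]
\item The condition $\eta_\lambda>\xi_\lambda$ implies $c(\lambda)>b_\lambda^-$. This weaker condition already gives $\dot c(\lambda)>0$ and $c(\lambda)>|c(\lambda')|$ for all $\lambda'\in[0,\lambda)$.
\item If $c(\lambda)>b_\lambda^+$, then $\dot c(\lambda)<0$ and $c(\lambda)>|c(\lambda')|$ for all $\lambda'\in(\lambda,\infty]$.
\item With no condition, $c^*\le\max\{c(\lambda),b_\lambda^-,b_\lambda^+\}$.
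\end{enumerate}
\end{theorem}

Part (i) contains Theorem~\ref{thm:old}. If the condition in (ii) holds at $\lambda_-$ and the condition in (iii) holds at $\lambda_+$, then every global maximizer lies in $(\lambda_-,\lambda_+)$. Part (i) also gives a guarantee for the threshold of Wang et al. A value with $\xi_\lambda=1/2$ and $\eta_\lambda>0$ achieves at least $\min\{1,2\eta_\lambda\}$ times the LDS of every smaller value, including $0$.

\paragraph{Intuition behind Theorem~\ref{thm:main}.} Raising the regularization from $\lambda'$ to $\lambda$ multiplies the scores by the contraction $I-(\lambda-\lambda')M$. The matrix $M$ in this contraction is the same for every $\lambda'$. Hence the single number $\|\beta\|_M$ controls the value of the removed part, however far away $\lambda'$ is. Eq.~\eqref{eq:main} bounds $c(\lambda')$ by a convex combination of $c(\lambda)$, for the part that is kept, and $(\xi_\lambda/\eta_\lambda)c(\lambda)$, for the part that is removed.

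\begin{remark}[Proof Sketch for Theorem~\ref{thm:main}]
For a contraction $I-B$, we apply Cauchy--Schwarz in the seminorms of $B$ and of $I-B$, and once more in $\R^2$ to combine the two (Lemma~\ref{lem:contract}). This gives (i). The LDS ignores the scale of the scores, so we may first rescale them to agree at one end of the spectrum. The contraction then involves $W^-$ or $W^+$, which gives (ii)--(iv). The full proof is in Appendix~\ref{app:main}.
\end{remark}

\begin{proposition}[Sharpness]\label{prop:sharp}
The examples in (a)--(c) have smooth, strongly convex losses and a linear output.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For all $0<\eta<\xi<1$, there is a sequence of problems with $\eta_1\to\eta$, $\xi_1\to\xi$ and $c(1)/c(0)\to\eta/\xi$.
\item For every $k\ge1$, there are a problem and a $\lambda$ with $\eta_\lambda>\xi_\lambda$ such that $c$ has at least $k$ local maxima in $(0,\lambda)$.
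\item There is a problem in which $c(\lambda)>b_\lambda^-$ holds for every $\lambda>0$ and $\eta_\lambda>\xi_\lambda$ holds for none.
\item Suppose $(\beta_j)_j$ is a positive multiple of $(\gamma_{\lambda^*,j})_j$ for some $\lambda^*\in(0,\infty)$. Then $c(\lambda)>b^-_\lambda$ if and only if $\lambda<\lambda^*$, and $c(\lambda)>b^+_\lambda$ if and only if $\lambda>\lambda^*$.
\end{enumerate}
\end{proposition}

By (a), the factor in Eq.~\eqref{eq:factor} is best possible. By (b), global dominance cannot be obtained by integrating Theorem~\ref{thm:old}. By (c), our hypothesis is strictly weaker. By (d), our conditions are necessary and sufficient when the family $\tau_\lambda$ contains the best spectral filter.

\begin{remark}[Gradient Projection and Other Curvature Matrices]
For a projection matrix $P$, Theorems~\ref{thm:main} and~\ref{thm:upper} hold with $(J,v)$ replaced by $(JP,P^\top v)$, since $(JP)^\top\one=0$.

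Next, replace $F_S$ by any $H\succeq0$ with $\col(J^\top)\subseteq\col(H)$, such as the Gauss--Newton matrix of TRAK. Put $x_\lambda:=(H+\lambda I)^{-1}v$. If $Jx_\lambda\neq0$, Lemma~\ref{lem:inner} gives $c_p(-Jx_\lambda)=\chi_\lambda\tilde c(\lambda)$, where
\[
\chi_\lambda:=\frac{\|H^{1/2}x_\lambda\|}{\|Jx_\lambda\|},\qquad
\tilde c(\lambda):=\frac{\tilde\beta^\top H^{1/2}x_\lambda}{\|H^{1/2}x_\lambda\|},\qquad
\tilde\beta:=-(H^\dagger)^{1/2}J^\top\beta .
\]
The factor $\chi_\lambda$ needs no retraining. The proof of Theorem~\ref{thm:main} is linear algebra in $(K,u,\beta)$ and does not use $\|\beta\|\le1$. It therefore applies to $\tilde c$ with $(H,H^{1/2}v,\tilde\beta)$ in their place.
\end{remark}

\section{Optimal Attribution Without Retraining}\label{sec:free}

The conditions in Theorems~\ref{thm:old} and~\ref{thm:main} depend on the unknown vector $\beta$. We now ask how much LDS can be secured when only signs are known.

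\subsection{Problem: Competing With the Best $\lambda$}

\begin{definition}[Local Rule]
A \emph{local rule} is a possibly randomized procedure that outputs a non-constant score vector. Its distribution may depend on $S$, $z'$ and $a$, and on the functions $L(z_i,\cdot)$ and $f(z',\cdot)$ in an arbitrarily small neighborhood of $\theta_S^*$. A \emph{selector} is a local rule that outputs $\gamma_{\hat\lambda}$ for some $\hat\lambda\in[0,\infty]$.
\end{definition}

A local rule may use derivatives of every order at $\theta_S^*$. Algorithm~1 of \citet{wang2025}, applied to $z'$ with a fixed candidate set, is a deterministic selector.

Fix an interval $\Lambda=[\lambda_-,\lambda_+]\subseteq[0,\infty]$, and put
\[
c^*_\Lambda:=\max_{\lambda\in\Lambda}c(\lambda),\qquad
\kappa_\Lambda:=\frac{\mu_d+\lambda_-}{\mu_1+\lambda_-}\cdot\frac{\mu_1+\lambda_+}{\mu_d+\lambda_+}\le\kappa ,
\]
where the second fraction is $1$ if $\lambda_+=\infty$. The default is $\Lambda=[0,\infty]$, for which $c^*_\Lambda=c^*$ and $\kappa_\Lambda=\kappa$. If $\eta_\lambda>\xi_\lambda$ at some $\lambda$, Theorem~\ref{thm:main} lets us take $\Lambda=[\lambda,\infty]$. We then still have $c^*_\Lambda=c^*$, and the bound $\kappa_\Lambda\le1+\|F_S\|/\lambda$ does not involve the smallest eigenvalue.

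\subsection{Analysis: Matching Upper and Lower Bounds}

\begin{definition}[Average and Envelope Attributors]
With $\bar\gamma_j:=\max_{\lambda\in\Lambda}\gamma_{\lambda,j}$, define
\[
\tavg:=\frac{\gamma_{\lambda_-}+\gamma_{\lambda_+}}2+\int_\Lambda\|\dot\gamma_\lambda\|\,\gamma_\lambda\,d\lambda,
\qquad
\tenv:=\sum_{j=1}^d\bar\gamma_je_j,
\qquad
\Gamma_\Lambda:=\sum_{j=1}^d\bar\gamma_j^2 .
\]
\end{definition}

For a given $\Lambda$, these depend only on $J$ and $v$.

\begin{theorem}[Guarantees Without Retraining]\label{thm:upper}
\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $c(\lambda)\ge0$ for all $\lambda\in\Lambda$, then
\[
c_p(\tavg)\ge\frac{(c^*_\Lambda)^2}{1+\sqrt{6\ln\kappa_\Lambda}} .
\]
\item We always have $\Gamma_\Lambda\le1+\frac12\ln\kappa_\Lambda$ and
\[
c_p(\tenv)\ge\frac{c^*_\Lambda}{\sqrt{\Gamma_\Lambda}}-\Big(\sum_{j:\,\beta_j<0}\beta_j^2\Big)^{1/2}.
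\]
In particular, $c_p(\tenv)\ge c^*_\Lambda/\sqrt{\Gamma_\Lambda}$ if all $\beta_j\ge0$.
\end{enumerate}
\end{theorem}

The hypothesis of (i) asks only for $\eta_\lambda\ge0$ in place of $\eta_\lambda>\xi_\lambda$, but it asks for this throughout $\Lambda$. The sign condition in (ii) is stronger. It holds, for instance, if $\alpha$ is a positive multiple of $-JH^{-1}v$ for an unknown $H\succ0$ that commutes with $F_S$. To see this, let $\Pi_j$ be the eigenprojection of $F_S$ for $\mu_j$. Then $u_je_j=-J\Pi_jv$, so $\beta_j$ is a positive multiple of $(\Pi_jv)^\top H^{-1}\Pi_jv$.

\begin{theorem}[Optimality]\label{thm:lower}
Let $\Lambda=[0,\infty]$ and $\Gamma:=\Gamma_\Lambda$, and fix any local rule. All problems below have smooth, strongly convex losses and a linear output.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Let $\bar\kappa\ge4$ and $(\ln\bar\kappa)^{-1/2}\le c_0\le1$. There is a problem with $\kappa\le\bar\kappa$, $c>0$ everywhere and $c^*\ge c_0$ on which the expected LDS of the rule is at most $Cc_0^2/\sqrt{\ln\bar\kappa}$. Here $C$ is an absolute constant.
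\item For every $(J,v)$, there is a problem with these gradients, all $\beta_j\ge0$ and $c^*>0$ on which the expected LDS is at most $c^*/\sqrt\Gamma$.
\item For every $(J,v)$, there is a problem with these gradients, all $\beta_j>0$ and $c^*=1$ on which the expected LDS is at most $\sqrt{13/\Gamma}$. For a selector, the bound is $13/\Gamma$. For each $\bar\kappa\ge4$, some $(J,v)$ has $\kappa\le\bar\kappa$ and $\Gamma\ge\frac17\ln\bar\kappa$.
\item If the rule is a deterministic selector, then for each $\bar\kappa>1$ there is a problem with $\kappa=\bar\kappa$, all $\beta_j>0$ and $c^*=1$ on which its LDS is at most $4\bar\kappa^{-1/4}$.
\end{enumerate}
\end{theorem}

Under the spectral sign condition, the optimal approximation ratio is thus exactly $\Gamma^{-1/2}$, for every set of gradients. For example, when $\kappa=10^8$ the envelope secures at least $0.31\,c^*$. Every deterministic selector obtains at most $0.04\,c^*$ on some problem of the same class.

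\begin{remark}[Proof Sketch for Theorems~\ref{thm:upper} and~\ref{thm:lower}]
We view $(\gamma_{\lambda,j}^2)_j$ as a path of probability distributions. Its total variation length is $\Gamma_\Lambda-1$. The key step is that $\gamma_\lambda^\top\gamma_{\lambda'}$ decays exponentially in the length between $\lambda$ and $\lambda'$, at a rate independent of the spectrum (Lemma~\ref{lem:decay}). This bounds $\|\tavg\|$. It also shows that no single direction correlates well with all of a long path. For the lower bounds, we build problems that agree near $\theta_S^*$ but have different vectors $\beta$ (Lemma~\ref{lem:realize}). The full proofs are in Appendix~\ref{app:free}.
\end{remark}

\subsection{Algorithm: One Regularization Value per Eigenvalue}

Both attributors can be written with the terms $t_{k,\lambda}$ used by the surrogate indicator. The weight in $\tavg$ is $\|\dot\gamma_\lambda\|=(t_{2,\lambda}t_{4,\lambda}-t_{3,\lambda}^2)^{1/2}/t_{2,\lambda}$. For $\tenv$, define
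\[
\pi_\lambda:=t_{2,\lambda}/t_{3,\lambda}-\lambda .
\]
Lemma~\ref{lem:length} shows that $\pi_\lambda$ is increasing, and that $\gamma_{\lambda,j}$ increases exactly while $\pi_\lambda<\mu_j$. Each coordinate of the envelope can therefore be found by bisection.

\begin{algorithm}[h]
\caption{The envelope attributor.}
\begin{algorithmic}[1]
\Statex \textbf{Input:} Gradients $J$ and $v$, and an interval $\Lambda=[\lambda_-,\lambda_+]$.
\Statex \textbf{Output:} A positive multiple of $\tenv$.
\State Compute the positive eigenvalues $\mu_j$ of $F_S$ with $\Pi_jv\ne0$.
\For{$j=1,\dots,d$}
\State $\lambda_j\gets\sup\big(\{\lambda_-\}\cup\{\lambda\in(\lambda_-,\lambda_+):\pi_\lambda<\mu_j\}\big)$.
\State $\phi_j\gets(\mu_j+\lambda_j)^{-1}t_{2,\lambda_j}^{-1/2}$, taken as a limit if $\lambda_j\in\{0,\infty\}$.
\EndFor
\State \Return $-J\sum_j\phi_j\Pi_jv$.
\end{algorithmic}
\end{algorithm}

\section{Discussion and Conclusion}

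The condition of \citet{wang2025} excludes every smaller regularization value, so its use in tuning does not depend on unimodality. The same argument gives a weaker condition, a counterpart for larger values, and a sharp bound when the condition fails. When only signs are known, committing to one $\lambda$ is suboptimal in the worst case. Combining values reduces the dependence on the condition number to $\sqrt{\ln\kappa}$, and no local rule improves on this order.

\paragraph{Limitations.} As in Theorem~\ref{thm:old}, our results concern the Population Pearson LDS of one test example, and not the sampled Spearman LDS. The two attributors need no retraining, but the hypotheses of their guarantees are statements about $\beta$. The lower bounds do not cover methods that use the training trajectory. We prove that $\tavg$ has optimal order only for $c^*\ge(\ln\kappa)^{-1/2}$, and we have not optimized the constants. We report no experiments, and a selector may do much better on typical problems than in the worst case.

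\begin{thebibliography}{99}
\bibitem[Bakushinskii(1984)]{bakushinskii1984}
A.~B. Bakushinskii. Remarks on choosing a regularization parameter using the quasi-optimality and ratio criterion. \emph{USSR Computational Mathematics and Mathematical Physics}, 24(4):181--182, 1984.

\bibitem[Gastwirth(1966)]{gastwirth1966}
J.~L. Gastwirth. On robust procedures. \emph{Journal of the American Statistical Association}, 61:929--948, 1966.

\bibitem[Grosse et~al.(2023)]{grosse2023}
R.~Grosse, J.~Bae, C.~Anil, et~al. Studying large language model generalization with influence functions. arXiv:2308.03296, 2023.

\bibitem[Hu et~al.(2026)]{hu2026}
P.~Hu, Y.~Hu, J.~W. Ma, and H.~Zhao. A unified theory of random projection for influence functions. arXiv:2602.10449, 2026.

\bibitem[Koh and Liang(2017)]{koh2017}
P.~W. Koh and P.~Liang. Understanding black-box predictions via influence functions. In \emph{ICML}, 2017.

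\bibitem[Park et~al.(2023)]{park2023}
S.~M. Park, K.~Georgiev, A.~Ilyas, G.~Leclerc, and A.~Madry. TRAK: Attributing model behavior at scale. In \emph{ICML}, 2023.

\bibitem[Saunshi et~al.(2023)]{saunshi2023}
N.~Saunshi, A.~Gupta, M.~Braverman, and S.~Arora. Understanding influence functions and datamodels via harmonic analysis. In \emph{ICLR}, 2023.

\bibitem[Seth et~al.(2026)]{seth2026}
A.~Seth, S.~Jain, and Y.~Tomar. Sketched influence is damped influence plus sketch noise: What averaging projections can and cannot fix. arXiv:2612.47336.

\bibitem[Shtarkov(1987)]{shtarkov1987}
Y.~M. Shtarkov. Universal sequential coding of single messages. \emph{Problems of Information Transmission}, 23(3), 1987.

\bibitem[Tautenhahn and H\"amarik(1999)]{tautenhahn1999}
U.~Tautenhahn and U.~H\"amarik. The use of monotonicity for choosing the regularization parameter in ill-posed problems. \emph{Inverse Problems}, 15(6):1487--1505, 1999.

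\bibitem[Vary et~al.(2026)]{vary2026}
S.~Vary, A.~Mousavi-Hosseini, and R.~Grosse. Efficient and accurate causal validation of training data attribution. arXiv:2611.19451, 2026.

\bibitem[Wang et~al.(2025)]{wang2025}
W.~Wang, J.~Deng, Y.~Hu, S.~Zhang, X.~Jiang, R.~Zhang, H.~Zhao, and J.~W. Ma. Taming hyperparameter sensitivity in data attribution: Practical selection without costly retraining. In \emph{NeurIPS}, 2025. arXiv:2505.24261.
\end{thebibliography}

\appendix

\section{Omitted Details of the Analysis in Section~\ref{sec:global}}

In both appendices, for a given finite $\lambda$, we write
\[
X_j:=\frac1{\mu_j+\lambda},\qquad q_j:=\gamma_{\lambda,j}^2 .
\]
The $q_j$ sum to $1$, and $\E_q$ denotes expectation over $j\sim q$. Thus $\E_qX^k=t_{k+2,\lambda}/t_{2,\lambda}$.

\subsection{Proof of Lemma~\ref{lem:inner}}

Let $Y:=f(z',\theta_A^*)$ have standard deviation $\sigma$. By the definition of $\alpha$ and the usual formula for sampling without replacement,
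\[
\mathrm{Cov}(\one_A,Y)=\frac an\alpha,\qquad
\mathrm{Cov}(\one_A)=\frac{a(n-a)}{n(n-1)}\Big(I-\frac1n\one\one^\top\Big).
\]
Since $\alpha\ne0$, we have $\sigma>0$. Since $\one^\top\one_A$ is constant, we have $\alpha\perp\one$. Hence $c_p(x)=\beta^\top x^\circ/\|x^\circ\|$ with
\[
\beta:=\frac1\sigma\sqrt{\frac{a(n-1)}{n(n-a)}}\;\alpha .
\]
Taking $x=\beta$ gives $\|\beta\|=c_p(\beta)\le1$. Finally, $\gamma_\lambda$ and the $e_j$ lie in $\col(J)\subseteq\one^\perp$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We begin with an inequality for an arbitrary positive contraction.

\begin{lemma}\label{lem:contract}
Let $0\preceq B\preceq I$ and $x=(I-B)y$, with $\|x\|_B>0$. Put $\hat x:=x/\|x\|$, $\hat y:=y/\|y\|$ and $w:=\|x\|/\|y\|$. Then $1-w\ge\|\hat x\|_B\|\hat y\|_B>0$, and every vector $\beta$ satisfies
\[
\big|\beta^\top\hat y-w\,\beta^\top\hat x\big|\le(1-w)\frac{\|\beta\|_B}{\|\hat x\|_B}.
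\]
\end{lemma}

\begin{proof}
We have $w\hat x=(I-B)\hat y$, so
\[
w=\hat x^\top(I-B)\hat y\le\|\hat x\|_{I-B}\|\hat y\|_{I-B}.
\]
Both $(\|\hat x\|_{I-B},\|\hat x\|_B)$ and $(\|\hat y\|_{I-B},\|\hat y\|_B)$ are unit vectors in $\R^2$. Their inner product is at most $1$, so $w\le1-\|\hat x\|_B\|\hat y\|_B$. If $\|y\|_B=0$, then $By=0$ and $x=y$, which contradicts $\|x\|_B>0$. This proves the first claim. For the second,
\[
\big|\beta^\top(\hat y-w\hat x)\big|=|\beta^\top B\hat y|\le\|\beta\|_B\|\hat y\|_B\le\|\beta\|_B\frac{1-w}{\|\hat x\|_B}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Part (i).} Dividing the two expressions in Eq.~\eqref{eq:etaxi} gives
\begin{equation}\label{eq:ratio}
\frac{\eta_\lambda}{\xi_\lambda}=c(\lambda)\frac{\|\gamma_\lambda\|_M}{\|\beta\|_M}.
\end{equation}
In particular, $c(\lambda)>0$. For $0\le\lambda'<\lambda$, the matrix $B:=(\lambda-\lambda')M$ satisfies $0\prec B\preceq I$ and $\tau_\lambda=(I-B)\tau_{\lambda'}$. Lemma~\ref{lem:contract} and Eq.~\eqref{eq:ratio} give Eq.~\eqref{eq:main}. Therefore
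\[
|c(\lambda')|\le\big(w+(1-w)\xi_\lambda/\eta_\lambda\big)\,c(\lambda),
\]
which proves Eq.~\eqref{eq:factor}. If $\eta_\lambda>\xi_\lambda$, it also gives
\[
c(\lambda)-|c(\lambda')|\ge(1-w)(1-\xi_\lambda/\eta_\lambda)\,c(\lambda)>0 .
\]
Since $\dot t_{2,\lambda}=-2t_{3,\lambda}$, we have $(1-w)/(\lambda-\lambda')\to t_{3,\lambda}/t_{2,\lambda}$ as $\lambda'\uparrow\lambda$. The bound on $\dot c(\lambda)$ follows.

\emph{The first implication in (ii).} If $\eta_\lambda>\xi_\lambda$, Eq.~\eqref{eq:ratio} gives $c(\lambda)>0$ and $\|\beta\|_M^2<c(\lambda)^2\,\E_qX$. The $e_j$ are orthonormal eigenvectors of $M$, so $\sum_jX_j\beta_j^2\le\|\beta\|_M^2$. Also $c(\lambda)^2\le\sum_j\beta_j^2$. Since $W_j^-=(\mu_d+\lambda)X_j-1$,
\[
\sum_jW_j^-\beta_j^2<c(\lambda)^2\big((\mu_d+\lambda)\E_qX-1\big)=c(\lambda)^2\sum_jW_j^-q_j .
\]
This says that $c(\lambda)>b_\lambda^-$.

\emph{The remaining claims.} Work in the coordinates $e_1,\dots,e_d$. If $\lambda'<\lambda$, let $(\omega,W,b):=(\mu_d,\diag(W^-),b_\lambda^-)$. If $\lambda'>\lambda$, let $(\omega,W,b):=(\mu_1,\diag(W^+),b_\lambda^+)$. For finite $\lambda'$, put $h:=|\lambda-\lambda'|/(\omega+\lambda')$. Then
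\begin{equation}\label{eq:cross}
\frac{(\omega+\lambda)(\mu_j+\lambda')}{(\omega+\lambda')(\mu_j+\lambda)}
=1-\frac{\lambda-\lambda'}{\omega+\lambda'}\cdot\frac{\omega-\mu_j}{\mu_j+\lambda}.
\end{equation}
The left side is positive and the right side equals $1-hW_{jj}$. Hence $B:=hW$ satisfies $0\preceq B\preceq I$, and
\[
(\omega+\lambda)\tau_\lambda=(I-B)\,(\omega+\lambda')\tau_{\lambda'} .
\]
For $\lambda'=\infty$, the same holds with $h=1$ and with $u$ in place of $(\omega+\lambda')\tau_{\lambda'}$. Lemma~\ref{lem:contract} provides $w'\in(0,1)$ such that
\[
|c(\lambda')-w'c(\lambda)|\le(1-w')\,b,\qquad 1-w'\ge h\|\gamma_\lambda\|_W\|\gamma_{\lambda'}\|_W>0 .
\]
Thus $c(\lambda')\le\max\{c(\lambda),b\}$, which proves (iv). If $c(\lambda)>b$, then
\[
c(\lambda)-|c(\lambda')|\ge h\,\|\gamma_\lambda\|_W\|\gamma_{\lambda'}\|_W\,(c(\lambda)-b)>0 .
\]
This is the dominance in (ii) and (iii). Divide by $|\lambda-\lambda'|$ and let $\lambda'\to\lambda$ from the relevant side. The lower bound has a positive limit, which gives the strict signs of $\dot c(\lambda)$.
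\end{proof}

\subsection{Learning Problems with a Prescribed LDS Curve}

Any numbers $0<\mu_1<\dots<\mu_d$ and $u_j>0$ arise from some gradients. Take $n>d=p$ and orthonormal vectors $e_j\perp\one$. Let the $j$th column of $J$ be $\sqrt{n\mu_j}\,e_j$, and put $v_j:=-u_j/\sqrt{n\mu_j}$. The next lemma prescribes $\beta$ as well.

\begin{lemma}\label{lem:realize}
Fix $a$, $v$ and $J$ with $J^\top\one=0$. Let $\beta\in\mathrm{span}\{e_j\}$ be a unit vector with $\beta^\top\gamma_0>0$. There is a problem with smooth, strongly convex losses, $\theta_S^*=0$ and $f(z',\theta)=v^\top\theta$, whose gradients are $(J,v)$ and whose vector in Lemma~\ref{lem:inner} is $\beta$. Any two of these problems coincide in a neighborhood of $\theta=0$.
\end{lemma}

\begin{proof}
Write $\beta=-Jy$ with $y\in\col(J^\top)$. Then $\beta^\top\tau_0=y^\top J^\top K^\dagger Jv=n\,y^\top v$, so $y^\top v>0$. For $\rho>0$, the matrix
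\[
H:=\rho\Big(\frac{vv^\top}{y^\top v}+I-\frac{yy^\top}{\|y\|^2}\Big)
\]
is positive definite and satisfies $Hy=\rho v$. Choose $\rho$ so that $H\succeq2I$. For $|A|=a$, put $\theta_A:=-H^{-1}J^\top\one_A/a$. Choose $\delta>0$ so that $\frac12\theta_A^\top(H-I)\theta_A>2\delta$ whenever $\theta_A\ne0$. Let $\varphi$ be smooth, convex and nondecreasing, with $\varphi=0$ on $(-\infty,\delta]$ and $\varphi'=1$ on $[2\delta,\infty)$. Define
\[
L(z_i,\theta):=1+\tfrac12\max_k\|J_k\|^2+J_i\theta+\tfrac12\|\theta\|^2+\varphi\big(\tfrac12\theta^\top(H-I)\theta\big).
\]
These losses are smooth, strongly convex and positive. They are the cross-entropy losses of a binary classifier on distinct inputs that gives the label of $z_i$ probability $e^{-L(z_i,\theta)}$. Let it give the label of $z'$ log-odds $v^\top\theta$.

The last term of $L$ vanishes near $0$. So the losses near $0$ do not depend on $\beta$, their gradients at $0$ are the rows of $J$, and $\theta_S^*=0$. For $|A|=a$ we have $\nabla R_A(\theta_A)=J^\top\one_A/a+H\theta_A=0$, including when $\theta_A=0$. Hence $\theta_A^*=\theta_A$ and $f(z',\theta_A^*)=\beta^\top\one_A/(a\rho)$. The score vector $\beta$ thus has LDS $1$. The vector in Lemma~\ref{lem:inner} has norm at most $1$, so it equals $\beta$.
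\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}

In (a)--(c), the coordinates of $\beta$ are nonnegative, so Lemma~\ref{lem:realize} applies.

\emph{(a)} Put $\rho:=\eta/\xi$ and take
\[
\mu=(\delta^2,\delta,\delta^{-1}),\qquad
(u_j)=\Big(\rho,\sqrt{1-\rho^2},\sqrt{(\xi^{-2}-1)/\delta}\Big),\qquad \beta=e_1 .
\]
Let $\delta\to0$. At $\lambda=1$ we have $\|u\|_M\to1/\xi$ and $\beta^\top\tau_1\to\rho$, while $\|\tau_1\|$, $\|\tau_1\|_M$ and $\|\beta\|_M$ tend to $1$. Hence $\xi_1\to\xi$, $\eta_1\to\eta$ and $c(1)\to\rho$. Since $\gamma_0\to e_1$, we have $c(0)\to1$.

\emph{(b)} Take $d=2k+2$, $\mu_j=N^j$, $u_j=\sqrt{\mu_j}$ and
\[
\beta=\frac1{\sqrt{10k}}\sum_{i=1}^ke_{2i}+\frac3{\sqrt{10}}\,e_d ,
\]
and let $N\to\infty$. The coordinates of $\gamma_\lambda$ are proportional to $\sqrt{\mu_j\lambda}/(\mu_j+\lambda)$. Hence $\gamma_{\mu_j}\to e_j$ and $c(\mu_j)\to\beta_j$. For large $N$, there is therefore a local maximum in $(\mu_{2i-1},\mu_{2i+1})$ for each $i\le k$.

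At $\lambda=N^{d-1/2}$ we have $\gamma_\lambda\to(e_{d-1}+e_d)/\sqrt2$, $\lambda X_d\to0$, and $\lambda X_j\to1$ for $j<d$. Thus $c(\lambda)\to3/\sqrt{20}$, $\lambda\|\gamma_\lambda\|_M^2\to1/2$ and $\lambda\|\beta\|_M^2\to1/10$. By Eq.~\eqref{eq:ratio}, $\eta_\lambda/\xi_\lambda\to3/2$.

\emph{(c)} Take $\mu=(1,2)$, $u_1=u_2=1$ and $\beta=e_2$. Then $b_\lambda^-=0<c(\lambda)$ for every $\lambda$. Since $X_1\le2X_2$,
\[
c(\lambda)^2\|\gamma_\lambda\|_M^2=q_2(q_1X_1+q_2X_2)\le q_2(2-q_2)X_2\le X_2=\|\beta\|_M^2 .
\]
So $\eta_\lambda\le\xi_\lambda$ by Eq.~\eqref{eq:ratio}.

\emph{(d)} By Cauchy--Schwarz, $\lambda^*$ is a global maximizer, and so $\dot c(\lambda^*)=0$. Both ``only if'' statements follow from Theorem~\ref{thm:main}.

Conversely, let $(\omega,W):=(\mu_d,W^-)$ if $\lambda<\lambda^*$, and $(\omega,W):=(\mu_1,W^+)$ if $\lambda>\lambda^*$. Put $h:=|\lambda-\lambda^*|/(\omega+\lambda^*)$ and $Y_j:=1/(1+hW_j)$. The identity~\eqref{eq:cross} holds for any $\lambda'$. With $\lambda'=\lambda^*$, it shows that $\beta_j=\rho\,Y_j\gamma_{\lambda,j}$ for some $\rho>0$. Thus $c(\lambda)=\rho\,\E_qY$, and we must show that $(\E_qY)^2\,\E_q[hW]>\E_q[hWY^2]$. Since $hW=1/Y-1$ and $Y$ is not constant, Jensen's inequality gives
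\[
(\E_qY)^2\big(\E_q[1/Y]-1\big)\ge\E_qY-(\E_qY)^2>\E_qY-\E_qY^2=\E_q[hWY^2].
\]
This completes the proof. \qed

\section{Omitted Details of the Analysis in Section~\ref{sec:free}}\label{app:free}

\subsection{Geometry of the Regularization Path}

Put $\bar X:=\E_qX=1/(\pi_\lambda+\lambda)$. Differentiating $\gamma_{\lambda,j}=u_jX_j/\|\tau_\lambda\|$ gives
\begin{equation}\label{eq:flow}
\dot\gamma_{\lambda,j}=(\bar X-X_j)\gamma_{\lambda,j},\qquad \dot q_j=2(\bar X-X_j)q_j .
\end{equation}
We use two speeds, both positive because $d\ge2$:
\[
s_\lambda:=\|\dot\gamma_\lambda\|=\sqrt{\mathrm{Var}_qX},\qquad
m_\lambda:=\tfrac12\sum_j|\dot q_j|=\E_q|X-\bar X| .
\]

\begin{lemma}\label{lem:length}
The function $\pi_\lambda$ is strictly increasing, and $\dot q_j$ has the sign of $\mu_j-\pi_\lambda$. Moreover,
\[
\Gamma_\Lambda-1=\int_\Lambda m_\lambda\,d\lambda\le\int_\Lambda s_\lambda\,d\lambda\le\int_\Lambda\frac{s_\lambda^2}{m_\lambda}\,d\lambda\le\frac12\ln\kappa_\Lambda .
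\]
\end{lemma}

\begin{proof}
From $\dot t_{k,\lambda}=-k\,t_{k+1,\lambda}$ we get $\dot\pi_\lambda=3(t_{2,\lambda}t_{4,\lambda}-t_{3,\lambda}^2)/t_{3,\lambda}^2=3s_\lambda^2/\bar X^2>0$. The sign of $\dot q_j$ follows from Eq.~\eqref{eq:flow}. So $q_j$ first increases and then decreases on $\Lambda$, where either phase may be empty. Hence
\[
\int_\Lambda|\dot q_j|\,d\lambda=2\bar\gamma_j^2-q_j(\lambda_-)-q_j(\lambda_+).
\]
Summing over $j$ gives the equality. The first two inequalities follow from $m_\lambda\le s_\lambda$. For the last one,
\[
s_\lambda^2=\E_q\Big[(X-\bar X)\Big(X-\frac{X_1+X_d}2\Big)\Big]\le m_\lambda\,\frac{X_1-X_d}2,
\]
and $\int_\Lambda(X_1-X_d)\,d\lambda=\ln\kappa_\Lambda$.
\end{proof}

\begin{lemma}\label{lem:decay}
Let $0\le\lambda_1\le\lambda_2\le\infty$ and $\ell:=\int_{\lambda_1}^{\lambda_2}m_\lambda\,d\lambda$. Then $0<\gamma_{\lambda_1}^\top\gamma_{\lambda_2}\le\sqrt2\,e^{-\ell/4}$. Consequently, for every $\lambda'\in[0,\infty]$,
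\begin{equation}\label{eq:schur}
\int_0^\infty\gamma_{\lambda'}^\top\gamma_\lambda\,m_\lambda\,d\lambda\le8\sqrt2<12 .
\end{equation}
\end{lemma}

\begin{proof}
Positivity is clear. For the upper bound, we may assume by continuity that $0<\lambda_1<\lambda_2<\infty$. Choose $\lambda_0$ with $\int_{\lambda_1}^{\lambda_0}m_\lambda\,d\lambda=\ell/2$. Put $G:=\{j:\mu_j\le\pi_{\lambda_0}\}$ and $Q(\lambda):=\sum_{j\in G}q_j$. Both $G$ and its complement are nonempty, because $X_d<\bar X<X_1$.

Let $\lambda\ge\lambda_0$. Since $\pi_\lambda$ increases, $G\subseteq\{j:X_j\ge\bar X\}$. Moreover, $G$ consists of the indices with the largest values of $X$. Therefore
\[
\E_q[X-\bar X\mid G]\ge\E_q[X-\bar X\mid X\ge\bar X]\ge\E_q(X-\bar X)_+=m_\lambda/2 .
\]
By Eq.~\eqref{eq:flow}, $\dot Q\le-m_\lambda Q$. For $\lambda\le\lambda_0$, the complement of $G$ lies in $\{j:X_j<\bar X\}$ and consists of the indices with the smallest values of $X$. The same argument gives $\frac{d}{d\lambda}(1-Q)\ge m_\lambda(1-Q)$. Integrating both inequalities,
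\[
Q(\lambda_2)\le e^{-\ell/2}Q(\lambda_0),\qquad 1-Q(\lambda_1)\le e^{-\ell/2}\big(1-Q(\lambda_0)\big).
\]
Now apply Cauchy--Schwarz separately on $G$ and on its complement:
\[
\gamma_{\lambda_1}^\top\gamma_{\lambda_2}\le\sqrt{Q(\lambda_2)}+\sqrt{1-Q(\lambda_1)}
\le e^{-\ell/4}\Big(\sqrt{Q(\lambda_0)}+\sqrt{1-Q(\lambda_0)}\Big)\le\sqrt2\,e^{-\ell/4}.
\]
For Eq.~\eqref{eq:schur}, use $\ell$ as the variable of integration on each side of $\lambda'$. Each side contributes at most $\int_0^\infty\sqrt2e^{-\ell/4}d\ell=4\sqrt2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Both attributors are nonzero vectors in $\one^\perp$, so Lemma~\ref{lem:inner} applies without centering.

\emph{(i)} We first bound $\beta^\top\tavg$ from below. Start at a maximizer of $c$ on $\Lambda$ and follow $\gamma_\lambda$ toward one endpoint. Let $D$ be the Euclidean length of this part of the curve. Since $\|\beta\|\le1$ and $c\ge0$, the LDS at arc length $x$ is at least $(c^*_\Lambda-x)_+$. This part and its endpoint contribute at least
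\[
\int_0^D(c^*_\Lambda-x)_+\,dx+\frac{(c^*_\Lambda-D)_+}2
=\frac{(c^*_\Lambda)^2-(c^*_\Lambda-D)_+^2+(c^*_\Lambda-D)_+}2\ge\frac{(c^*_\Lambda)^2}2,
\]
because $c^*_\Lambda\le1$. Adding the two directions gives $\beta^\top\tavg\ge(c^*_\Lambda)^2$.

We bound the norm by the Schur test. The AM--GM inequality gives
\[
s_\lambda s_{\lambda'}\le\frac12\Big(\frac{s_\lambda^2}{m_\lambda}\,m_{\lambda'}+\frac{s_{\lambda'}^2}{m_{\lambda'}}\,m_\lambda\Big).
\]
Lemmas~\ref{lem:decay} and~\ref{lem:length} then yield
\[
\Big\|\int_\Lambda s_\lambda\gamma_\lambda\,d\lambda\Big\|^2
=\iint_{\Lambda^2}\gamma_\lambda^\top\gamma_{\lambda'}\,s_\lambda s_{\lambda'}\,d\lambda\,d\lambda'
\le12\int_\Lambda\frac{s_\lambda^2}{m_\lambda}\,d\lambda\le6\ln\kappa_\Lambda .
\]
So $\|\tavg\|\le1+\sqrt{6\ln\kappa_\Lambda}$, and (i) follows.

\emph{(ii)} The bound on $\Gamma_\Lambda$ is in Lemma~\ref{lem:length}. For every $\lambda\in\Lambda$, we have $c(\lambda)\le\sum_{j:\,\beta_j\ge0}\beta_j\bar\gamma_j$. Applying Cauchy--Schwarz to the remaining indices gives
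\[
\beta^\top\tenv\ge c^*_\Lambda-\sqrt{\Gamma_\Lambda}\Big(\sum_{j:\,\beta_j<0}\beta_j^2\Big)^{1/2}.
\]
Divide by $\|\tenv\|=\sqrt{\Gamma_\Lambda}$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Fix $(J,v)$. The output $x$ of a local rule has the same distribution on all problems of Lemma~\ref{lem:realize}. Its expected LDS is therefore $\beta^\top\bar x$, where $\bar x:=\E[x^\circ/\|x^\circ\|]$ does not depend on $\beta$ and $\|\bar x\|\le1$. We prove (i) last, because it uses (iii).

\emph{(ii)} Since $\sum_j\bar\gamma_j^2/\Gamma=1$, some $j$ has $e_j^\top\bar x\le\bar\gamma_j/\sqrt\Gamma$. Take $\beta=e_j$, for which $c^*=\bar\gamma_j$.

\emph{(iii)} Draw $\lambda$ with density $m_\lambda/(\Gamma-1)$ and take $\beta=\gamma_\lambda$, so that $c^*=1$. By Eq.~\eqref{eq:schur}, every $\lambda'$ satisfies
\[
\gamma_{\lambda'}^\top\E\beta\le\min\Big\{1,\frac{12}{\Gamma-1}\Big\}\le\frac{13}\Gamma .
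\]
Thus $\bar x^\top\E\beta\le13/\Gamma$ for a selector. Averaging over $\lambda'$ with the same density gives $\|\E\beta\|^2\le13/\Gamma$, so $\bar x^\top\E\beta\le\sqrt{13/\Gamma}$ for any local rule. In either case, some $\lambda$ gives a value at most the mean.

Now put $d:=1+\lfloor\log_2\bar\kappa\rfloor$ and $\mu_j:=2^j$. Then $\kappa\le\bar\kappa$ and $d\ge\max\{3,\ln\bar\kappa\}$. Take $u_j=\sqrt{\mu_j}$. At $\lambda=\mu_k$, the weight $q_j$ is proportional to $\psi(j-k)$, where $\psi(t):=4\cdot2^t/(1+2^t)^2$. The function $\psi$ is even and decreases on $[0,\infty)$, with $\psi(0)=1$. Hence
\[
\sum_{i\in\mathbb Z}\psi(i)\le1+\int_\R\psi=1+\frac4{\ln2}<7 .
\]
So $\bar\gamma_k^2>1/7$ for each $k$, and $\Gamma>d/7$.

\emph{(iv)} Put $\nu:=\bar\kappa^{1/4}$, $\mu=(\nu^{-2},1,\nu^2)$ and $(u_j)=(\nu^{-1},1,\nu)$. Then $\gamma_0\propto(\nu,1,\nu^{-1})$ and $\gamma_\infty\propto(\nu^{-1},1,\nu)$. Let $\hat\lambda$ be the selected value. If $\hat\lambda\ge1$, then
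\[
\gamma_{\hat\lambda,1}\le\frac{\gamma_{\hat\lambda,1}}{\gamma_{\hat\lambda,2}}=\frac{1+\hat\lambda}{\nu(\nu^{-2}+\hat\lambda)}\le\frac2\nu ,
\]
with the fraction read as a limit if $\hat\lambda=\infty$. The last two coordinates of $\gamma_0$ are at most $1/\nu$, so $\beta=\gamma_0$ gives LDS at most $4/\nu$. If $\hat\lambda<1$, then likewise $\gamma_{\hat\lambda,3}\le\nu(1+\hat\lambda)/(\nu^2+\hat\lambda)\le2/\nu$, and $\beta=\gamma_\infty$ gives the same bound.

\emph{(i)} Keep $d$ and $\mu_j=2^j$ from (iii). If $c_0\ge1/20$, that part gives expected LDS at most $\sqrt{91/d}\le4000\,c_0^2/\sqrt d$, as required.

Suppose $c_0<1/20$. Put $\varepsilon:=10c_0<1/2$, $\vartheta:=1-\varepsilon^2\in(3/4,1)$ and $u_j:=\mu_j\vartheta^j$. For $1\le k<d$, let
\[
\beta^{(k)}:=\frac{e_{k+1}-\vartheta e_k}{\sqrt{1+\vartheta^2}},\qquad\text{so that}\qquad
\tau_\lambda^\top\beta^{(k)}=\frac{\vartheta^{k+1}}{\sqrt{1+\vartheta^2}}\Big(\frac{\mu_{k+1}}{\mu_{k+1}+\lambda}-\frac{\mu_k}{\mu_k+\lambda}\Big)\ge0 .
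\]
At $\lambda=\mu_k$, the bracket equals $1/6$, and
\[
\|\tau_{\mu_k}\|^2\le\sum_{j\ge k}\vartheta^{2j}+\sum_{i\ge1}4^{-i}\vartheta^{2(k-i)}
\le\vartheta^{2k}\Big(\frac1{1-\vartheta^2}+\frac1{4\vartheta^2-1}\Big)
\le\vartheta^{2k}\Big(\frac4{7\varepsilon^2}+\frac45\Big)<\frac{\vartheta^{2k}}{\varepsilon^2}.
\]
Since $\vartheta/\sqrt{1+\vartheta^2}\ge3/5$, we get $\gamma_{\mu_k}^\top\beta^{(k)}>\varepsilon/10=c_0$.

Next, average these vectors with the weights $\zeta_k:=\min\{k,d-k\}$ for $0\le k\le d$. The weights vanish at $k=0$ and $k=d$, and their sum is $\lfloor d^2/4\rfloor\ge d^2/5$. We have
\[
\sum_{k=1}^{d-1}\zeta_k(e_{k+1}-\vartheta e_k)=\sum_{j=1}^d(\zeta_{j-1}-\vartheta\zeta_j)e_j,
\qquad|\zeta_{j-1}-\vartheta\zeta_j|\le1+\frac{\varepsilon^2d}2 .
\]
Since $1/d\le1/\ln\bar\kappa\le c_0^2$, the weighted mean of the $\beta^{(k)}$ has norm at most
\[
\frac{5\sqrt d}{d^2}\Big(1+\frac{\varepsilon^2d}2\Big)=\frac5{\sqrt d}\Big(\frac1d+50c_0^2\Big)\le\frac{255\,c_0^2}{\sqrt d}.
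\]
Hence $\bar x^\top\beta^{(k)}\le255\,c_0^2/\sqrt d$ for some $k$.

Finally, let $\beta$ be the unit vector in the direction of $\beta^{(k)}+\delta\gamma_0$, with $\delta>0$. Then $\beta^\top\gamma_\lambda>0$ on $[0,\infty]$, so Lemma~\ref{lem:realize} applies. For small $\delta$, we still have $c^*>c_0$ and $\bar x^\top\beta\le256\,c_0^2/\sqrt d$. Since $d\ge\ln\bar\kappa$, part (i) holds with $C=4000$. \qed

\end{document}
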